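# Beyond Isotropic Measurement Matrices: Limits on the Performance of LASSO under Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $m$ isotropic measurements, Gaussian or orthogonal, the high-SNR normalized squared error of the LASSO on a $k$-sparse signal in $\mathbb R^n$ tends to $\kappa/(1-\kappa)$, where $\kappa=2k\log(n/k)/m$ and $k/n\to0$. We ask how much can be gained by giving up isotropy, and consider Gaussian measurements with an arbitrary covariance and variances at most one. We prove that no covariance brings the error below $\kappa e^{\kappa}$. This agrees with the isotropic formula to second order, and it exceeds the value $e^\kappa-1$ that exhaustive search guarantees at every noise level. We also prove that isotropy is never optimal: for every $\kappa\in(0,1)$, a covariance with vanishing correlations does strictly better. A second construction attains the lower bound within a factor $e^2(1+\kappa)$ for every $\kappa>0$. The lower bound rests on an inequality between the prediction and estimation errors of the LASSO that holds for every matrix with normalized columns.

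## I. Introduction

### A. Setup

A $k$-sparse vector $x_0\in\mathbb R^n$ is observed through $y=Ax_0+\sigma v\in\mathbb R^m$, where $v$ is standard Gaussian. The constrained LASSO estimates it by

$$\hat x=\arg\min_x\|y-Ax\|\quad\text{subject to}\quad\|x\|_1\le\|x_0\|_1. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm. The normalized squared error is $\mathrm{NSE}(\sigma)=\|\hat x-x_0\|^2/\sigma^2$. Its limit as $\sigma\to0$ is written $\mathrm{aNSE}$.

Thrampoulidis and Hassibi [1] showed that this error depends on the measurement ensemble. At equal power, isotropically random orthogonal (i.r.o.) matrices outperform i.i.d. Gaussian ones. Both ensembles are rotation invariant, while the $\ell_1$ norm is not. This raises two questions. Are isotropic measurements the best choice for the LASSO? If not, can another ensemble make the LASSO as good as exhaustive search?

### B. Background

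*1) Isotropic ensembles.* Let $\omega_0$ be the Gaussian width of the tangent cone of the $\ell_1$ norm at $x_0$. For i.i.d. $\mathcal N(0,1)$ entries, the aNSE is asymptotically $\omega_0^2/(m-\omega_0^2)$; see [2], [3] and the earlier work [4]. For i.r.o. matrices with $AA^T=nI$, this value is multiplied by $1-\omega_0^2/n$ [1]. When $k/n\to0$ we have $\omega_0^2\sim2k\log(n/k)$ [5], and both formulas reduce to

$$\frac{\kappa}{1-\kappa},\qquad \kappa=\lim\frac{2k\log(n/k)}{m}. \tag{2}$$

*2) Anisotropic ensembles.* For Gaussian rows with a given well-conditioned covariance, the error is described by fixed-point equations [6], [7]. Huang [7] observes that correlation can move the phase transition in either direction. Stallrich et al. [8] optimize sign recovery over compound symmetric correlation matrices. Correlated columns are known to help prediction [9], and clusters of nearby vertices produce centrally symmetric polytopes with unusually many faces [10]. These works do not bound the best error over all covariances.

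*3) Lower bounds.* The bounds in [11], [12] hold for arbitrary matrices. They apply to every estimator, so they cannot separate the LASSO from exhaustive search. Bounds specific to convex estimators are known for i.i.d. Gaussian matrices [13], and with sharp constants under a restricted isometry assumption [14].

### C. Contribution

Let $\mathsf N(\kappa)$ be the smallest aNSE attainable with Gaussian rows whose entries have variance at most one. We prove

$$e^\kappa-1\;<\;\kappa e^\kappa\;\le\;\mathsf N(\kappa)\;<\;\frac{\kappa}{1-\kappa}\qquad(0<\kappa<1), \tag{3}$$

and $\kappa e^\kappa\le \mathsf N(\kappa)\le e^2(1+\kappa)\,\kappa e^\kappa$ for all $\kappa>0$. The leftmost term of (3) bounds the worst-case error of exhaustive search. So the first question has a negative answer at every $\kappa$, and so does the second within the class of Gaussian ensembles. The lower bound makes no assumption on the conditioning or coherence of the covariance.

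### D. Approach

We write $A=G\Phi$ with $G$ i.i.d. Gaussian, and reduce (1) to an auxiliary LASSO with matrix $\Phi$. If the auxiliary problem has estimation error $\mathcal E$ and prediction error $\mathcal D$, the aNSE is close to $\mathcal E/(m-\mathcal D)$.

For the lower bound, we turn the auxiliary LASSO into a decoder for a Gaussian channel. A small $\mathcal E$ forces the mutual information to be large at a moderate signal amplitude. A small $\mathcal D$ limits how fast the information can grow with the amplitude. Hence the two cannot both be small.

To beat (2), we perturb the identity by a sparse hashing matrix. The resulting decrease in $\mathcal D$ can be made an arbitrarily large multiple of the increase in $\mathcal E$.

## II. Result

### A. Setup

*1) Assumptions.* The signal has support $S$ and sign vector $s\in\{0,\pm1\}^n$. We take $s$ uniform among the vectors with $k$ nonzero entries.

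A covariance $\Sigma$ is *admissible* if it is positive definite and $\Sigma_{tt}\le1$ for all $t$. It may be random, independently of $s$ and $v$. Given $\Sigma$, the rows of $A$ are i.i.d. $\mathcal N(0,\Sigma)$. Conjugating $\Sigma$ by a random signed permutation converts our upper bounds into guarantees for each fixed $x_0$.

*2) Large system limit.* Put $\ell=\log(n/k)$ and $\omega^2=2k\ell$. We consider any sequence of dimensions with

$$k\to\infty,\qquad \ell\to\infty,\qquad \omega^2/m\to\kappa\in(0,\infty).$$

Since $\ell$ may grow arbitrarily slowly, this covers the linear regime of [1] followed by $k/n\to0$. "With high probability" (w.h.p.) means with probability tending to one. For random quantities, $o(\cdot)$ is meant in probability.

*3) NSE.* The tangent cone is $T=\{w:\langle s,w\rangle+\|w_{S^c}\|_1\le0\}$. The feasible set of (1) lies in $x_0+T$ and coincides with it near $x_0$. Therefore

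$$\mathrm{aNSE}=\|\hat w\|^2,\qquad \hat w=\arg\min_{w\in T}\|Aw-v\|. \tag{4}$$

We set $\mathrm{aNSE}=\infty$ when the minimizer is not unique. Almost surely, this happens only if the LASSO fits the noisy data exactly.

*4) Terminology.* For $\Phi\in\mathbb R^{p\times n}$ and a standard Gaussian $g\in\mathbb R^p$, the *Auxiliary Optimization* (AO) is

$$\tilde w=\arg\min_{w\in T}\|\Phi w-g\|. \tag{5}$$

The vector $\Phi\tilde w$ is the projection of $g$ onto $\Phi T$. We call $\|\Phi\tilde w\|^2$ the *prediction error* and $\|\tilde w\|^2$ the *estimation error*. The latter is again set to $\infty$ if the minimizer is not unique.

### B. Results

**Theorem II.1 (Lower bound).** For every $\kappa>0$, every sequence of admissible covariances and every $\epsilon>0$, w.h.p.

$$\mathrm{aNSE}\ge\kappa e^\kappa-\epsilon .$$

**Theorem II.2 (Isotropy is never optimal).** For every $\kappa\in(0,1)$ there are a number $\Gamma(\kappa)<\kappa/(1-\kappa)$ and admissible covariances with $\max_{t\ne t'}|\Sigma_{tt'}|=o(1)$ such that $\mathrm{aNSE}\le\Gamma(\kappa)$ w.h.p.

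**Theorem II.3 (Upper bound).** Let $\kappa,z>0$ and $b\in(e^{-z},1)$. Define

$$U=\frac{(e^{2z}-1)(1+c_0^2)}{2z/\kappa-(1+b)(1-e^{-z})},\qquad c_0^2=\frac{(1-b)(1-e^{-2z})}{b-e^{-z}},$$

and suppose that the denominator of $U$ is positive. For every $\epsilon>0$ there are admissible covariances with $\mathrm{aNSE}\le U+\epsilon$ w.h.p. In particular, $\mathrm{aNSE}\le e^2(1+\kappa)\kappa e^\kappa$ is attainable for every $\kappa>0$.

Theorem II.1 is deduced from the next result, in which the matrix need not be random.

**Theorem II.4 (Prediction versus estimation).** Let $\Phi$ range over any sequence of matrices, independent of $s$ and $g$, whose columns have norm at most one. For all $\tau,\epsilon>0$, w.h.p.

$$e^{-\tau}\|\tilde w\|^2+\tau\|\Phi\tilde w\|^2\ge(1-\epsilon)\,2k\log(n/k). \tag{6}$$

Finally, we record the benchmark in (3). The value $e^\kappa-1$ is the threshold signal-to-noise ratio found for binary signals by Reeves, Xu and Zadik [15]. We include a short proof for general amplitudes.

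**Proposition II.5 (Exhaustive search).** Let $\Sigma=I$ and $\epsilon>0$. There is an estimator which, for any sequence of $k$-sparse signals and noise levels, has $\mathrm{NSE}\le e^{(1+\epsilon)\kappa}-1+o(1)$.

### C. Remarks

*Comparison to the isotropic case.* As $\kappa\to0$,

$$\kappa e^\kappa=\kappa+\kappa^2+\tfrac12\kappa^3+\cdots,\qquad \frac\kappa{1-\kappa}=\kappa+\kappa^2+\kappa^3+\cdots.$$

Isotropic matrices are thus optimal to second order, although never exactly. Near the phase transition the gain is large. At $\kappa=0.9$, formula (2) gives $9$, while Theorem II.3 with $z=0.45$ and $b\to1$ gives less than $5.4$.

*Number of measurements.* To reach error $\Gamma$, the isotropic LASSO needs $\omega^2(1+1/\Gamma)$ measurements. With any covariance it needs at least $\omega^2/W(\Gamma)$, where $W$ is the Lambert function. Exhaustive search needs at most $\omega^2/\log(1+\Gamma)$. For small $\Gamma$ the last two are $\omega^2(1/\Gamma+1+O(\Gamma))$ and $\omega^2(1/\Gamma+\frac12+O(\Gamma))$. The additive cost $\omega^2$ therefore cannot be removed by a choice of covariance.

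*Worst-case NSE.* The supremum of the NSE over $\sigma$ is at least the aNSE. By Theorem II.1 and Proposition II.5, the worst-case error of the LASSO exceeds that of exhaustive search by a factor of at least $\kappa/(1-e^{-\kappa})$. This factor is unbounded in $\kappa$.

*The cost of better prediction.* Optimize (6) over $\tau$. Any matrix with prediction error $D\omega^2$, where $D<1$, has estimation error at least $(De^{1/D-1}-o(1))\,\omega^2$.

*Tightness and scope.* We do not determine $\mathsf N(\kappa)$ exactly. We also do not know whether Theorem II.1 extends to non-Gaussian matrices. As in [1], the upper bounds concern the limit $\sigma\to0$.

## III. Proof Outline

This section reduces (4) to the AO, deduces Theorem II.1 from Theorem II.4, and gives the tool used for both constructions. The remaining proofs are in the Appendix.

### A. Reduction to the Auxiliary Optimization

The following lemma is a finite-dimensional form of the reduction in [2], [3]. Its proof is a face-by-face computation of the kind used for conic intrinsic volumes [16].

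**Lemma III.1.** Let $\Phi^T\Phi=\Sigma\succ0$ and $m<n$. Let $J$ be the dimension of the face of $\Phi T$ that has $\Phi\tilde w$ in its relative interior. Given $g$, draw $\chi^2$ from the chi-square law with $m-J+1$ degrees of freedom whenever $J<m$. Then the aNSE is distributed as the variable that equals $\|\tilde w\|^2/\chi^2$ if $J<m$, and $\infty$ otherwise. Moreover, given $J$, the prediction error is chi-square with $J$ degrees of freedom.

*Proof.* Write $A=G\Phi$, so that $\Phi\hat w$ minimizes $\|Ge-v\|$ over $e\in\Phi T$.

If $v\in AT$, then almost surely $v\in\operatorname{int}(AT)=A(\operatorname{int}T)$, and the minimizer is not unique. If $v\notin AT$, take the smallest face containing all minimizers. The nonzero residual is orthogonal to the image of its span. Almost surely this face then has dimension less than $m$ and $G$ is injective on its span, so the minimizer is unique.

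Fix a face $F$ of dimension $j<m$, with span $V$ and normal cone $N\subset V^\perp$. Let $e_V$ be the least-squares solution over $V$, and let $r$ be its residual. The minimizer lies in $\operatorname{relint}F$ exactly when $e_V\in\operatorname{relint}F$ and $G^Tr\in N$.

Given $v$ and the restriction of $G$ to $V$, the vector $G^Tr/\|r\|$ is standard Gaussian in $V^\perp$. Also, $e_V$ has the multivariate $t$ law of Gaussian regression coefficients, namely that of $g_V/\chi_{m-j+1}$.

On the other hand, $\Phi\tilde w\in\operatorname{relint}F$ exactly when $g_V\in\operatorname{relint}F$ and $g_{V^\perp}\in N$, and then $\Phi\tilde w=g_V$. Summing over faces proves the first claim. The second holds because $\|g_V\|$ is independent of the direction of $g_V$ and of $g_{V^\perp}$. ∎

Chi-square concentration gives the following consequence. If $\|\tilde w\|^2\le E\omega^2$ and $\|\Phi\tilde w\|^2\le D\omega^2$ w.h.p., with $\kappa D<1$, then

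$$\mathrm{aNSE}\le\frac{\kappa E}{1-\kappa D}+o(1). \tag{7}$$

### B. Proof of Theorem II.1

Take $\Phi=\Sigma^{1/2}$ and $\Gamma<\kappa e^\kappa$. By Lemma III.1, it suffices to show that the event $\{J<m,\ \|\tilde w\|^2\le\Gamma\chi^2\}$ has vanishing probability. On this event,

$$\|\Phi\tilde w\|^2=J+o(m),\qquad\|\tilde w\|^2\le\Gamma(m-J)+o(m).$$

Theorem II.4 with $\tau=\kappa$ gives

$$\kappa m\le e^{-\kappa}\Gamma(m-J)+\kappa J+o(m).$$

Since $e^{-\kappa}\Gamma<\kappa$, we get $m-J=o(m)$, and hence $\|\tilde w\|^2=o(m)$. Theorem II.4 with $\tau=\kappa/2$ now gives $\kappa m\le\kappa m/2+o(m)$, a contradiction. ∎

### C. Approximate primal-dual pairs

Both constructions stack $\sqrt\eta\,I_n$ on top of a matrix $\Psi$ with columns $\psi_t$. Write the noise in (5) accordingly as $(g_1,\dots,g_n,g')$.

Given a vector $\zeta$ and a threshold $\lambda>0$, put $X_t=\sqrt\eta\,g_t+\langle\psi_t,\zeta\rangle$. Let $f_t=\lambda s_t$ for $t\in S$. For $t\notin S$, let $f_t$ be $X_t$ clipped to $[-\lambda,\lambda]$.

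**Lemma III.2.** For every $w\in T$,

$$\eta\|\tilde w-w\|^2\le\|\Phi(\tilde w-w)\|^2\le\frac{\|X-f-\eta w\|^2}{\eta}+\|g'-\zeta-\Psi w\|^2-2\langle f,w\rangle. \tag{8}$$

*Proof.* Let $\nu=((f-\Psi^T\zeta)/\sqrt\eta,\ \zeta)$, so that $\Phi^T\nu=f$. Since $\langle f,\tilde w\rangle\le0$,

$$\|g-\Phi\tilde w\|^2\ge2\langle\nu,g-\Phi\tilde w\rangle-\|\nu\|^2\ge2\langle\nu,g\rangle-\|\nu\|^2.$$

By the projection inequality,

$$\|\Phi(\tilde w-w)\|^2\le\|g-\Phi w\|^2-\|g-\Phi\tilde w\|^2\le\|g-\nu-\Phi w\|^2-2\langle f,w\rangle.$$

The last expression is the right side of (8). ∎

In each construction, $w$ shrinks the entries on the support and spreads the freed $\ell_1$ mass over many coordinates with $X_t$ close to $\lambda$.

## Appendix

### A. Proof of Theorem II.4

We use two known results.

* **I-MMSE** [17]. If $Z$ is square integrable and independent of $g$, and $Y_\gamma=\sqrt\gamma Z+g$, then $\frac{d}{d\gamma}I(Z;Y_\gamma)=\frac12\mathbb E\|Z-\mathbb E[Z|Y_\gamma]\|^2$. In particular, $I(Z;Y_\gamma)\le\frac\gamma2\mathbb E\|Z-z\|^2$ for any constant vector $z$.
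* **Transportation inequality** [18]. If $g^*$ has the law of $g$ conditioned on an event of probability $\pi$, then $g$ and $g^*$ can be coupled with $\mathbb E\|g-g^*\|^2\le2\log(1/\pi)$.

By conditioning, we may take $\Phi$ deterministic. Let $\delta(s)=\mathbb E_g\|\Phi\tilde w\|^2$. The norm $\|\Phi\tilde w\|$ is 1-Lipschitz in $g$, so it equals $\sqrt{\delta(s)}+o(\omega)$.

Suppose the theorem fails. Split the range of the two errors into finitely many cells and pass to a subsequence. We obtain constants $E,D>0$ with $e^{-\tau}E+\tau D<1$ such that the event

$$\delta(s)\le D\omega^2,\qquad\|\tilde w\|^2\le E\omega^2 \tag{9}$$

has probability bounded away from zero. Choose $\epsilon\in(0,1)$ so small that $E'=(\sqrt E+2\epsilon)^2$ satisfies

$$\frac{e^{-\tau}E'}{1-\epsilon}+\tau D<1. \tag{10}$$

Below, $C$ denotes constants independent of the dimensions.

*1) Constructing a code.* Put $q=\epsilon\sqrt\ell$. Let $\mathcal X$ be the set of vectors in $(q\mathbb Z)^n$ with at most $k$ nonzero entries and squared norm at most $E'\omega^2$. Their $\ell_1$ norms are at most $Ckq$. Hence at most $e^{Ck}$ of them share a given support.

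On the event (9), define

$$x_i=s_i\,q\,\big(\lceil|\tilde w_i|/q\rceil+1\big).$$

Then $\|x\|\le\|\tilde w\|+2q\sqrt k$, so $x\in\mathcal X$. On $S$, the vector $x+\tilde w$ has signs $s$ and entries of magnitude at least $q$. Thus $\|x+\tilde w\|_1\le\|x\|_1$. The $\ell_1$ ball of radius $\|x\|_1$ lies in $x+T$, so $x+\tilde w$ is the unique minimizer of $\|\Phi u-(\Phi x+g)\|$ over that ball.

For $x\in\mathcal X$, let $R_x$ be the set of $y$ for which the minimizer $u$ of $\|\Phi u-y\|$ over $\|u\|_1\le\|x\|_1$ is unique and satisfies

$$\|u-x\|^2\le E\omega^2,\qquad |u_i|\ge q\ \text{ on the support of }x.$$

We have just shown that (9) implies $\Phi x+g\in R_x$ for some $x\in\mathcal X$ with sign vector $s$.

For a constant fraction of the sign vectors $s$, the event (9) has conditional probability bounded below. For each such $s$, select the most likely $x$. Then keep only the selected vectors with the most common $\ell_1$ norm. This gives a set $\mathcal C\subset\mathcal X$ of vectors with exactly $k$ nonzero entries and a common $\ell_1$ norm $r$, such that

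$$\log|\mathcal C|\ge k\ell-Ck,\qquad\delta(\operatorname{sign}x)\le D\omega^2,\qquad\pi_x:=\mathbb P(\Phi x+g\in R_x)\ge e^{-Ck}$$

for all $x\in\mathcal C$.

Each $y$ lies in at most $e^{Ck}$ of the sets $R_x$ with $x\in\mathcal C$. Indeed, the minimizer $u$ is the same for all of them and has norm at most $C\omega$. It therefore has at most $Ck$ entries of magnitude at least $q$, and these contain the support of $x$.

Let $X$ be uniform on $\mathcal C$. Put $Y_\gamma=\sqrt\gamma\,\Phi X+g$ and $I(\gamma)=I(X;Y_\gamma)$.

*2) Growth of the information.* Let $K$ be a closed convex set with $0\in K\subset\Phi T$. Writing $\Pi$ for projections,

$$\|\Pi_Kg\|^2\le\langle g,\Pi_Kg\rangle\le\langle\Pi_{\Phi T}\,g,\Pi_Kg\rangle,$$

so $\|\Pi_Kg\|\le\|\Pi_{\Phi T}\,g\|$. Estimate $\Phi X$ by projecting $Y_\gamma/\sqrt\gamma$ onto the image of the $\ell_1$ ball of radius $r$. The posterior mean does at least as well, so

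$$\mathbb E\|\Phi X-\mathbb E[\Phi X|Y_\gamma]\|^2\le D\omega^2/\gamma. \tag{11}$$

Integrating the I-MMSE identity gives

$$I(1)\le I(e^{-\tau})+\tau Dk\ell. \tag{12}$$

*3) The information at $\gamma=1$.* Decoding is only known to succeed with probability $e^{-Ck}$. We compensate with a transportation argument, in the spirit of [19].

Let $p$ and $\varphi$ be the densities of $Y_1$ and $g$, and set

$$F_x(g)=\log\frac{p(\Phi x+g)}{\varphi(g)}=\log\frac1{|\mathcal C|}\sum_{x'\in\mathcal C}e^{\langle g,\Phi(x'-x)\rangle-\|\Phi(x'-x)\|^2/2}.$$

This function is convex, and $I(1)=-\mathbb EF_X(g)$. Its gradient is the posterior mean of $\Phi X$ minus $\Phi x$. By (11), $\mathbb E\|\nabla F_X(g)\|^2\le D\omega^2$.

Given $X=x$, let $g^*$ have the law of $g$ conditioned on $\Phi x+g\in R_x$. Jensen's inequality and the overlap bound give

$$\mathbb EF_X(g^*)\le\log\Big(\frac1{|\mathcal C|}\sum_{x\in\mathcal C}\frac1{\pi_x}\int_{R_x}p\Big)\le Ck-k\ell.$$

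Couple $g$ and $g^*$, given $X$, so that $\mathbb E\|g-g^*\|^2\le Ck$. By convexity, $F_x(g)\le F_x(g^*)+\langle\nabla F_x(g),g-g^*\rangle$. The Cauchy–Schwarz inequality then yields

$$I(1)\ge k\ell-Ck\sqrt\ell. \tag{13}$$

*4) The information at low amplitude.* The amplitudes in $\mathcal C$ depend on the signs, so $\mathbb E\|\Phi X\|^2$ may greatly exceed $\mathbb E\|X\|^2$. We avoid this by revealing most coordinates.

Let $B\subset[n]$ contain each index independently with probability $\epsilon$. Let $X_B$ be $X$ with the entries outside $B$ set to zero, and write $Y=Y_\gamma$. The chain rule for entropy gives Shearer's inequality

$$\mathbb E_BH(X_{B^c}|Y)\ge(1-\epsilon)H(X|Y).$$

At most $\binom nje^{Ck}\le e^{j\ell+Ck}$ vectors of $\mathcal X$ have $j$ nonzero entries. Hence $\mathbb E_BH(X_{B^c})\le(1-\epsilon)k\ell+Ck$. Together with $H(X)\ge k\ell-Ck$, these bounds give

$$\mathbb E_BI(X_B;Y|X_{B^c})\ge H(X)-(1-\epsilon)k\ell-Ck-\epsilon H(X|Y)\ge\epsilon I(\gamma)-Ck.$$

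Given $X_{B^c}$, use $\frac\epsilon{1-\epsilon}\Phi X_{B^c}$ as the constant vector in the I-MMSE bound. This gives

$$\mathbb E_BI(X_B;Y|X_{B^c})\le\frac\gamma2\,\mathbb E\Big\|\Phi\Big(X_B-\frac\epsilon{1-\epsilon}X_{B^c}\Big)\Big\|^2\le\frac\gamma2\cdot\frac{\epsilon}{1-\epsilon}\,E'\omega^2.$$

The last step holds because the entries of $X$ are multiplied by independent centered variables of variance $\epsilon/(1-\epsilon)$, and the columns have norm at most one. Therefore

$$I(\gamma)\le\frac{\gamma E'}{1-\epsilon}\,k\ell+Ck. \tag{14}$$

Combine (12), (13) and (14) with $\gamma=e^{-\tau}$, divide by $k\ell$, and let $\ell\to\infty$. The result contradicts (10). ∎

### B. Proof of Theorem II.2

Put $\alpha=2/\sqrt\kappa$, $c_1=\cosh\alpha^2-1$ and $s_1=\sinh\alpha^2$. Let $\rho>0$ be small and put $\epsilon=\rho^3$. Constants in $O(\cdot)$ depend only on $\alpha$. The symbols $o(\cdot)$ and $O_P(\cdot)$ refer to the large system limit with $\rho$ fixed.

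*1) Scalar quantities.* Let $Q(u)=\alpha e^{-\alpha^2/2}\sinh(\alpha u)$, and let $V(u)$ be the solution of $V+\rho Q(V)=u$. The function $V$ is odd, lies between $0$ and $u$, and satisfies

$$V(u)=u-\rho Q(u)+O(\rho^2e^{2\alpha|u|}).$$

Let $\xi\sim\mathcal N(0,1)$. Independently, let $Z$ be the difference of two independent Poisson$(\rho/2)$ variables. Define

$$a=\alpha+\tfrac\rho2(\alpha s_1-\alpha^3\cosh\alpha^2),\qquad Y=V(\xi+aZ),\qquad L(\theta)=\log\mathbb E\cosh(\theta Y),$$

$$\Lambda=\alpha+L'(\alpha),\qquad R=\alpha\Lambda-\tfrac12\alpha^2-L(\alpha),\qquad \bar u=\mathbb EV(\xi+a+aZ).$$

If $F$ and its first two derivatives grow at most exponentially, then

$$\mathbb EF(Y)=\mathbb EF(\xi)+\rho\,\mathbb E\Big[\tfrac{F(\xi+\alpha)+F(\xi-\alpha)}2-F(\xi)-F'(\xi)Q(\xi)\Big]+O(\rho^2).$$

Apply this to $F(u)=\cosh(\alpha u)$ and $F(u)=u\sinh(\alpha u)$. We obtain

$$L(\alpha)=\tfrac12\alpha^2+\rho(c_1-\alpha^2s_1)+O(\rho^2),\qquad L'(\alpha)=\alpha-\rho\alpha^3\cosh\alpha^2+O(\rho^2).$$

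Also $\mathbb EQ(\xi+\alpha)=\alpha s_1$ and $\mathbb EQ(\xi)^2=\alpha^2s_1$. In particular, $\bar u=a-\rho\alpha s_1+O(\rho^2)$. It follows that

$$\Lambda=a+\bar u+O(\rho^2),\qquad R=a^2-\rho c_1+O(\rho^2), \tag{15}$$

$$\rho^{-1}\,\mathbb E\big(aZ-\rho ae^{-L(\alpha)}\sinh\alpha Y\big)^2=a^2-\rho\alpha^2s_1+O(\rho^2). \tag{16}$$

*2) The ensemble.* Let $h=\lfloor\ell/(R+2\alpha\epsilon)\rfloor$ and $p=\lceil k/\rho\rceil$. Let $B$ be a CountSketch matrix [20] with $h$ blocks of $p$ rows. That is, each column $b_t$ has one nonzero entry in each block, equal to $\pm1$, with all positions and signs uniform and independent.

Take $\eta=1$, $\Psi=B/\sqrt h$ and $\Sigma=\Phi^T\Phi/2$. This covariance is admissible. For fixed $\beta>0$, the probability that some two columns share $\beta h$ rows is at most $n^22^hp^{-\beta h}$, which tends to zero. So the off-diagonal entries of $\Sigma$ are uniformly $o(1)$.

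*3) The dual vector.* In Lemma III.2 take

$$\zeta_j=V\big(g'_j+a(Bs)_j\big),\qquad\lambda=(\Lambda+3\epsilon)\sqrt h.$$

Any two entries of $Bs$ converge in law to independent copies of $Z$, and they have bounded exponential moments. Consequently, the average over one block of an exponentially bounded function of $(g'_j,(Bs)_j)$ converges in $L^2$ to its expectation under $(\xi,Z)$. The blocks are i.i.d. We use these facts to evaluate all sums over rows.

For $i\in S$, the quantity $s_i\langle b_i,\zeta\rangle$ is a sum of $h$ i.i.d. terms with bounded variance and mean tending to $\bar u$. Thus

$$\sum_{i\in S}(X_i-s_i\bar u\sqrt h)^2=o(kh). \tag{17}$$

Now condition on $\zeta$. The pairs $(g_t,b_t)$ with $t\notin S$ are i.i.d., each $X_t$ is symmetric, and

$$M:=\mathbb Ee^{\alpha\sqrt hX_t}=\exp\big(h(\tfrac12\alpha^2+L(\alpha)+o(1))\big).$$

Since $n=k\exp(h(R+2\alpha\epsilon)+O(1))$, the Chernoff bound gives

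$$\mathbb E\sum_{t\notin S}(X_t-f_t)^2\le O(1)\,nMe^{-\alpha\sqrt h\lambda}=ke^{-\alpha\epsilon h+o(h)}. \tag{18}$$

*4) The primal vector.* Let $\mathbb P_\alpha$ be the law of $(g_t,b_t)$ tilted by the density $e^{\alpha\sqrt hX_t}/M$. Under this law, $g_t$ and the blocks remain independent, and $X_t$ has mean $(\Lambda+o(1))\sqrt h$ and variance $O_P(1)$. So the event $\mathcal G_t=\{|X_t-\Lambda\sqrt h|\le\epsilon\sqrt h\}$ has $\mathbb P_\alpha$-probability $1-o(1)$.

Set $\pi_t=0$ on $S$, and for $t\notin S$ set

$$\pi_t=\frac{e^{\alpha\sqrt hX_t}\,\mathbf 1_{\mathcal G_t}}{(n-k)M}\le\frac{e^{-\alpha\epsilon h+o(h)}}k=o(1/k).$$

By Chebyshev's inequality,

$$\sum_t\pi_t=1+o(1),\qquad\Big\|\sum_t\pi_tb_t-\mathbb E_\alpha[b_t\mathbf 1_{\mathcal G_t}]\Big\|^2=o(h/k).$$

The indicator can be removed. Indeed, $r=\mathbb E_\alpha[b_t\mathbf 1_{\mathcal G_t^c}]$ has $\|r\|_1=o(h)$ and $|r_j|\le\cosh(\alpha\zeta_j)/p$. Hence $\|r\|^2\le\|r\|_1^{1/2}\|r\|_3^{3/2}=o(h/k)$.

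The $j$-th entry of $\mathbb E_\alpha b_t$ is $\sinh(\alpha\zeta_j)$ divided by the sum of $\cosh(\alpha\zeta_{j'})$ over its block. Define

$$w=a\sqrt h\,\Big(-s+\frac{k\,\pi}{\sum_t\pi_t}\Big)\in T.$$

Then $\|w_{S^c}\|^2=o(kh)$. Up to a vector of squared norm $o(kh)$,

$$(\Psi w)_j=-a(Bs)_j+\rho ae^{-L(\alpha)}\sinh(\alpha\zeta_j). \tag{19}$$

*5) Conclusion.* We bound the three terms in (8).

* By (15), (17) and (18), the first is $(O(\rho^4)+o(1))kh$.
* By the definition of $V$, we have $g'_j+a(Bs)_j-\zeta_j=\rho Q(\zeta_j)$. With (19), the residual in row $j$ is $O(\rho^2)\sinh(\alpha\zeta_j)$. There are $hp\sim kh/\rho$ rows, so the second term is $(O(\rho^3)+o(1))kh$.
* Whenever $\pi_t>0$ we have $f_t\ge\lambda-4\epsilon\sqrt h$. So the third term is $O(\rho^3)kh$.

Thus $\|\tilde w-w\|^2\le\|\Phi(\tilde w-w)\|^2=O(\rho^3)kh$ w.h.p. From (16) and (19),

$$\|\tilde w\|^2=\big(a^2+O(\rho^{3/2})\big)kh,\qquad\|\Phi\tilde w\|^2=\big(2a^2-\rho\alpha^2s_1+O(\rho^{3/2})\big)kh.$$

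By (15), $\omega^2=2kh(a^2-\rho c_1+O(\rho^2))$. Replacing $\Phi$ by $\Phi/\sqrt2$ doubles the estimation error and leaves the prediction error unchanged. So (7) applies with

$$E=1+\frac{\rho c_1}{\alpha^2}+O(\rho^{3/2}),\qquad D=1+\frac{\rho c_1}{\alpha^2}-\frac{\rho s_1}2+O(\rho^{3/2}).$$

It gives, w.h.p.,

$$\mathrm{aNSE}\le\frac\kappa{1-\kappa}\Big[1+\frac\rho{1-\kappa}\Big(\frac{c_1}{\alpha^2}-\frac{\kappa s_1}2\Big)+O(\rho^{3/2})\Big].$$

Since $c_1<s_1$ and $\alpha^2=4/\kappa$, the inner parenthesis is at most $-\kappa s_1/4$. Fixing a sufficiently small $\rho$ completes the proof. ∎

### C. Proof of Theorem II.3

We arrange the columns in clusters, each a dense subset of a sphere. The $\ell_1$ norm then acts much like the block norm of [21]. Clustered vertices also appear in [10].

*1) Parameters.* Fix a small $\eta>0$. For $u\ge0$ let

$$H(u)=\max\{\sqrt\eta\,\gamma+u\theta:\ \gamma^2-\log(1-\theta^2)\le2z\},$$

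and let $(\gamma_b,\theta_b)$ attain $H(b)$. Define $\Delta$, $P$ and $c$, in this order, by

$$\eta\Delta+\frac{b\Delta}{\sqrt{1+\Delta^2}}=H(b),\qquad \sqrt{1+\Delta^2}=b+P\Delta\theta_b,\qquad c^2(1-P)\Delta=H(1)-H(b). \tag{20}$$

Write $\theta_0=\sqrt{1-e^{-2z}}$. As $\eta\to0$, we have $H(u)\to u\theta_0$ and $\theta_b\to\theta_0$. Consequently

$$\Delta\to\theta_0e^z,\qquad P\to\frac{1-be^{-z}}{\theta_0^2}\in(0,1),\qquad c\to c_0 .$$

In particular, the parameters are well defined for small $\eta$.

*2) The ensemble.* Let $d=\lceil\ell/z\rceil$. Split $[n]$ into $N=\lceil k\sqrt\ell\rceil$ clusters of nearly equal size, which is $e^{(z+o(1))d}$. Give each cluster its own $1+d$ rows of $\Psi$. Column $t$ equals $(c,\xi_t)$ on the rows of its cluster and is zero elsewhere, where the $\xi_t$ are i.i.d. uniform unit vectors in $\mathbb R^d$. The covariance $\Sigma=\Phi^T\Phi/(1+c^2+\eta)$ is admissible.

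Call a cluster *empty*, *simple* or *crowded* if it contains zero, one or several points of $S$. The expected number of points of $S$ in crowded clusters is $O(k^2/N)=o(k)$. By flipping signs within a simple cluster, we may assume that its point $i$ has $s_i=1$.

*3) The dual vector.* Fix $\epsilon>0$ and let $\lambda=(H(1)+\epsilon)\sqrt d$. Constants in $O(\cdot)$ do not depend on $\epsilon$.

In a given cluster, let $\bar g$ be the last $d$ coordinates of $g'$. Let $e$ be the unit vector along $\bar g$ if the cluster is empty, and along $\bar g+\Delta\sqrt d\,\xi_i$ if it is simple. On the rows of the cluster, set

$$\zeta=\begin{cases}\sqrt d\,(0,\ e)&\text{if it is empty},\\ \sqrt d\,(c(1-P)\Delta,\ b\,e)&\text{if it is simple},\\ 0&\text{if it is crowded}.\end{cases}$$

For $t\notin S$, the pair $(g_t/\sqrt d,\langle\xi_t,e\rangle)$ has density proportional to $e^{-d\gamma^2/2}(1-\theta^2)^{(d-3)/2}$. It therefore obeys a large deviation principle with speed $d$ and rate $\frac12(\gamma^2-\log(1-\theta^2))$.

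By the definition of $H$ and the last equation in (20), there is $\beta>0$ with $\mathbb P(|X_t|>\lambda)\le e^{-(z+\beta)d}$ in all three types of cluster. All moments of $X_t/\sqrt d$ are bounded. Hölder's inequality then gives

$$\sum_{t\notin S}(X_t-f_t)^2=o(k). \tag{21}$$

*4) The primal vector.* In a simple cluster, consider the indices $t\neq i$ whose pair lies within $\epsilon$ of $(\gamma_b,\theta_b)$. This neighborhood contains points of rate less than $z$, so the number of such indices tends to infinity in probability. If there are any, put $w_i=-\Delta\sqrt d$ and spread the mass $P\Delta\sqrt d$ equally over them.

The components of their vectors $\xi_t$ orthogonal to $e$ are conditionally independent and centered. So the average of these vectors is within $\epsilon+o(1)$ of $\theta_be$.

Similarly, $(1-o(1))N$ empty clusters contain an index with $X_t\ge\lambda-O(\epsilon)\sqrt d$. Pick one such index from each. Spread the remaining mass, which is $(1-P)\Delta\sqrt d$ for each simple cluster used, equally over these indices. This part of $w$, and its image under $\Psi$, have squared norm $O(k^2d/N)=o(kd)$. All other entries of $w$ are zero. Then $w\in T$.

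*5) Conclusion.* In a simple cluster,

$$\|\bar g+\Delta\sqrt d\,\xi_i\|=\big(\sqrt{1+\Delta^2}+o(1)\big)\sqrt d,\qquad\langle\xi_i,e\rangle=\frac{\Delta}{\sqrt{1+\Delta^2}}+o(1).$$

The first and third equations of (20) give $X_i-f_i-\eta w_i=(-\epsilon+o(1))\sqrt d$. The second shows that $g'-\zeta-\Psi w$ has norm $(O(\epsilon)+o(1))\sqrt d$ on the cluster. These estimates also hold in mean square, since the normalized quantities have bounded moments.

Crowded clusters contribute $O(d)$ in expectation for each of their points of $S$. In an empty cluster, $\mathbb E\|g'-\zeta\|^2=O(1)$. Both totals are $o(kd)$. Finally, $|\langle f,w\rangle|=O(\epsilon)kd$.

Together with (21), this bounds the right side of (8) by $(O(\epsilon)+o(1))kd$. The ensemble does not depend on $\epsilon$, so we may let $\epsilon\to0$. In probability,

$$\frac{\|\tilde w\|^2}{kd}\to\Delta^2,\qquad\frac{\|\Phi\tilde w\|^2}{kd}\to\eta\Delta^2+c^2(1-P)^2\Delta^2+1+b^2-\frac{2b}{\sqrt{1+\Delta^2}}.$$

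As $\eta\to0$, the first limit tends to $e^{2z}-1$. The second tends to

$$(1-b)(b-e^{-z})+1+b^2-2be^{-z}=(1+b)(1-e^{-z}).$$

Normalizing the columns multiplies the estimation error by $1+c^2+\eta$. Since $\omega^2/(kd)\to2z$, inequality (7) gives a bound that tends to $U$ as $\eta\to0$.

For the last claim, take $2z=\kappa+2$ and $b=e^{-z}+(1-e^{-z})/(1+\kappa)$. Then $c_0^2\le\kappa$ and $(1+b)(1-e^{-z})\le1+1/\kappa$. The denominator of $U$ is at least $1/\kappa$, so $U<e^2(1+\kappa)\kappa e^\kappa$. ∎

### D. Proof of Proposition II.5

Let $P_K^\perp$ project onto the orthogonal complement of the columns of $A$ indexed by $K$. Choose $\hat K$ to minimize

$$\tfrac m2\log\|P_K^\perp y\|^2+(1+\epsilon)\ell|K|\qquad\text{over }|K|\le k,$$

and let $\hat x$ be the least-squares fit on $\hat K$.

Write $K_1=K\cap S$ and $K_0=K\setminus S$. The vector $r=y-A_{K_1}x_{0,K_1}$ is independent of $A_K$. Its entries are i.i.d. Gaussian with variance $\sigma_{K_1}^2=\sigma^2+\|x_{0,S\setminus K_1}\|^2$. Since there are only $2^k$ choices of $K_1$, we have $\|r\|^2=(1+o(1))m\sigma_{K_1}^2$ uniformly.

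The ratio $\beta_K=\|P_K^\perp y\|^2/\|r\|^2$ stochastically dominates a $\mathrm{Beta}(\frac{m-k}2,\frac k2)$ variable. Hence

$$\mathbb E\beta_K^{-(m-k-1)/2}\le(Cm/k)^{k/2}=e^{o(m)}.$$

There are at most $e^{j\ell+2k}$ sets with $|K_0|=j$. By Markov's inequality and a union bound, uniformly in $K$,

$$0\le\tfrac m2\log(1/\beta_K)\le\ell|K_0|+o(m).$$

Comparing $\hat K$ with $\hat K_1$ gives $|\hat K_0|=o(k)$, and hence $\beta_{\hat K}\to1$. Comparing $\hat K$ with $S$ gives

$$\log(\sigma_{\hat K_1}^2/\sigma^2)\le(1+\epsilon)\kappa+o(1).$$

Only $e^{o(m)}$ sets have $|K_0|=o(k)$. W.h.p. all the corresponding matrices $A_K$ have smallest singular value at least $\sqrt m/2$. Therefore

$$\|\hat x-x_{0,\hat K_1}\|^2\le4(1-\beta_{\hat K})\|r\|^2/m=o(\sigma^2).$$

It follows that $\|\hat x-x_0\|^2=\sigma_{\hat K_1}^2-\sigma^2+o(\sigma^2)$, which proves the claim. ∎
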